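# The most likely container of the 2d Coulomb gas: a shape transition in the intermediate deviation regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution function of the spectral radius of a complex Ginibre matrix is the probability that a centred disk contains all $N$ eigenvalues. We ask whether another set of the same area does better. For every $N\ge2$ and every area, the best set is unique and is a finite union of concentric rings. It is the disk exactly when the radius is at least an explicit threshold. This threshold lies in the intermediate deviation regime of Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr, at the point where their rate function has slope $-1$. Below it, the rate function is replaced by its tangent line. For a fixed area $\pi w^2<\pi$, the best probability is $w^{2N}e^{O(\sqrt N)}$, against $e^{-\Theta(N^2)}$ for the disk, and the best set has at least $cN^{2/3}$ rings. The slope criterion and the tangent line are universal for smooth, strongly confining, radial subharmonic potentials with positive density at the edge, provided that area is measured by the density of the infinite gas. We also locate the transition for truncated unitary matrices and show that the spherical ensemble has none. Finally, for the quadratic potential at inverse temperature $\beta$, rotation invariant sets suffice at every area if and only if $\beta\le2$.

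## 1. Introduction and the main results

The eigenvalues of several classical non-Hermitian random matrices form a two-dimensional Coulomb gas, with joint density

$$
\frac1{Z_N}\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^N e^{-Nv(|z_i|)} .\tag{1}
$$

The complex Ginibre ensemble is the case $v(r)=r^2$. Let $Q_N(w)$ be the probability that $\max_i|z_i|\le w$. It factorizes into $N$ one-dimensional integrals [2]. For Ginibre matrices, the typical fluctuations of the maximum follow a Gumbel law [3], while $-\ln Q_N(w)$ is of order $N^2$ for fixed $w<1$ [4]. Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr [1] connected these two behaviours through a universal *intermediate deviation function* (IDF):

$$
\ln Q_N(r_{\rm edge}+y\Delta_N)\sim-\frac{r_{\rm edge}}{\Delta_N}\,\phi_I(y),\qquad 
\phi_I(y)=-\int_y^\infty\ln\Big(\tfrac12\operatorname{erfc}(-t)\Big)dt .\tag{2}
$$

Here $r_{\rm edge}v'(r_{\rm edge})=2$, the bulk density is $\rho_{\rm b}(r)=(rv')'/(4\pi r)$, and $\Delta_N=(2\pi N\rho_{\rm b}(r_{\rm edge}))^{-1/2}$. They found another IDF for truncated unitary matrices (the Weibull case) and none for the spherical ensemble (the Fréchet-like case). Hole and confinement probabilities are now known for many other regions, including annuli, half-planes and strips [5, 6, 7].

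In these works the region is given in advance. Here we optimize over it: **among all sets of a given area, which one is most likely to contain the whole gas?** Equivalently, what is the smallest region that contains the spectrum with a prescribed probability? The potential favours a disk, whereas the repulsion favours a set that is spread out. We will see that the balance tips inside the intermediate regime.

We first specify the area. Let $v$ be continuous on $[0,r_*)$, where $r_*\le\infty$ and the gas lives in $\{|z|<r_*\}$. Assume that all the moments $h_k=\int|z|^{2k}e^{-Nv(|z|)}d^2z$ are finite, and put

$$
K(r)=\sum_{k\ge0}\frac{r^{2k}}{h_k},\qquad d\sigma=K(|z|)e^{-Nv(|z|)}d^2z,\qquad p_k(r)=\frac{r^{2k}}{h_kK(r)} .\tag{3}
$$

Thus $\sum_kp_k=1$ and $\int p_k\,d\sigma=1$. The measure $\sigma$ is the mean density of the gas with the same weight and infinitely many particles. It is $N/\pi$ times the Euclidean area for Ginibre matrices, and a multiple of the hyperbolic area for truncated unitary matrices.

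Write $D_w=\{|z|\le w\}$ and $q_k(w)=\int_{D_w}p_k\,d\sigma$, so that $Q_N(w)=\prod_{k=0}^{N-1}q_k(w)$. Let $P(\Omega)$ be the probability that all the particles lie in a measurable set $\Omega$, and define

$$
M_N(w)=\sup\{P(\Omega):\ \sigma(\Omega)=\sigma(D_w)\}.\tag{4}
$$

We call a maximizer an *optimal container*. A *ring* is a set $\{a\le|z|\le b\}$ with $0\le a<b$. Our starting point holds at finite $N$.

**Theorem 1.** *Under these assumptions, for every $N\ge1$ and $0<w<r_*$ there is an optimal container, unique up to null sets. It is a union of at most $\lceil N/2\rceil$ rings. It is the disk $D_w$ if and only if*

$$
\Lambda_N(w):=\sum_{k=0}^{N-1}\frac{p_k(w)}{q_k(w)}\ \le\ \frac1{q_0(w)} .\tag{5}
$$

The left side of (5) is $d\ln Q_N/d\sigma(D_w)$, the gain from adding area at the boundary. The right side is the loss from removing area at the origin. So the disk beats every competitor as soon as it survives this one infinitesimal move.

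### 1.1 Ginibre matrices and the Gumbel case

Let $\gamma(a,x)$ and $\Gamma(a,x)$ be the lower and upper incomplete Gamma functions.

**Theorem 2.** *Let $v(r)=r^2$ and $N\ge2$. The equation*

$$
\sum_{k=1}^{N-1}\frac{S^ke^{-S}}{\gamma(k+1,S)}=1\tag{6}
$$

*has a unique positive solution $S_N=Nw_N^2$. The disk $D_w$ is optimal if and only if $w\ge w_N$. For $0<w\le w_N$,*

$$
0\le\ln\frac{M_N(w)}{Q_N(w_N)}-2N\ln\frac w{w_N}\le N(1-w_N^2)\Big(\frac{w_N^2}{w^2}-1\Big).\tag{7}
$$

The large $N$ form of the transition is universal. Define $y_c$ by $\phi_I'(y_c)=-1$, that is,

$$
\tfrac12\operatorname{erfc}(-y_c)=e^{-1},\qquad y_c\approx-0.239 .
$$

**Theorem 3.** *Let $v$ be independent of $N$, continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Suppose that $rv'(r)$ is nondecreasing and tends to infinity, and that $\rho_{\rm b}(r_{\rm edge})>0$. Fix $y\in\mathbb R$ and put $w=r_{\rm edge}+y\Delta_N$. For all large $N$, the disk $D_w$ is optimal in (4) if $y>y_c$, and is not optimal if $y<y_c$. Moreover,*

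$$
-\lim_{N\to\infty}\frac{\Delta_N}{r_{\rm edge}}\ln M_N(w)=
\begin{cases}\phi_I(y),&y\ge y_c,\\[2pt] \phi_I(y_c)+y_c-y,&y\le y_c.\end{cases}\tag{8}
$$

The second derivative of this new IDF jumps at $y_c$. For Ginibre matrices, Theorems 2 and 3 give

$$
w_N=1+\frac{y_c+o(1)}{\sqrt{2N}},\qquad \ln M_N(w)=2N\ln w+O(\sqrt N)\quad\text{for fixed }0<w<1.\tag{9}
$$

Thus the cubic left tail of $\phi_I$ and the speed $N^2$ are both due to the shape of the disk. They disappear if only the area is prescribed. The set that achieves this is finely divided, as soon as the area falls below the threshold by the area $\pi/N$ of one particle.

**Theorem 4.** *Let $v(r)=r^2$ and $0<\delta<1$. There are $c>0$ and $N_0$, depending only on $\delta$, such that the optimal container consists of at least $cN^{2/3}$ disjoint rings whenever $N\ge N_0$ and $\delta\le w^2\le w_N^2-1/N$.*

### 1.2 The Weibull and Fréchet-like cases

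The potential $v(r)=-(\nu/N)\ln(1-r^2)$ on $[0,1)$ describes truncated unitary matrices when $\nu$ is a nonnegative integer. Its intermediate regime is $w=1-y/(2N)$ [1], and the transition again occurs there.

**Theorem 5.** *Fix $\nu>-1$ and $y>0$, and put $w=1-y/(2N)$. Define $y_\nu$ by*

$$
\int_0^{y_\nu}\frac{t^{\nu+1}e^{-t}}{\Gamma(\nu+1,t)}\,dt=\nu+1 .
$$

*For all large $N$, the disk $D_w$ is optimal among sets of the same hyperbolic area if $y<y_\nu$, and is not optimal if $y>y_\nu$. In particular $y_0=\sqrt2$.*

The spherical ensemble has $v(r)=(1+1/N)\ln(1+r^2)$. Only $h_0,\dots,h_{N-1}$ are finite. Keeping these terms in (3) makes $\sigma$ a multiple of the spherical area. This model has no intermediate regime, and it has no transition either.

**Proposition 6.** *For the spherical ensemble with spherical area, $M_N(w)=(w^2/(1+w^2))^N$. If $N\ge2$, the disk $D_w$ is never optimal.*

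### 1.3 Other temperatures

The rotational symmetry in Theorem 1 depends on the exponent $2$ in (1), which is a borderline value.

**Theorem 7.** *Let $v(r)=r^2$ and $N\ge2$, and replace $|z_i-z_j|^2$ in (1) by $|z_i-z_j|^\beta$. Compare the supremum of $P(\Omega)$ over all sets of Euclidean area $A$ with the supremum over rotation invariant ones. If $0<\beta\le2$, they are equal for every $A$. If $\beta>2$, the first is strictly larger for all $A$ below a positive constant depending on $N$ and $\beta$.*

### 1.4 Relation to earlier work

We are not aware of an earlier study of (4). The closest isoperimetric results concern the top eigenvalues of Toeplitz operators on Fock space [8]. There the trial functions may adapt to the set, and the disk is extremal at every area.

Problem (4) is an instance of $D$-optimal design with a bounded density. The level set condition in Appendix A is the Kiefer–Wolfowitz equivalence theorem [9] in its bounded form [10]. Our contribution is to solve this condition for the Coulomb gas.

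Theorem 4 has a counterpart for the Gaussian channel with amplitude bound $A$, which plays the role of $\sqrt N$. Abbott and Machta [11] predicted that the optimal input has of order $A^{4/3}$ atoms. See [13] for the lower bound and [14] for further asymptotics. As in [12, 13], we show that a smoothed version of the optimizer is very flat, and that flatness requires many pieces. Counting sign changes to obtain an upper bound is also familiar there [15].

The case $\beta\le2$ of Theorem 7 rests on a log-concavity theorem of Anari, Liu, Oveis Gharan and Vinzant [16]; see also [17], and [18] for its use in one-dimensional log-gases. The case $\beta>2$ adapts a classical argument on negative definite kernels [19].

Sections 2, 3 and 4 treat the Gumbel, Weibull and Fréchet-like cases, and Section 5 treats general $\beta$. Theorem 1 is derived in Appendix A and Theorem 4 in Appendix B.

## 2. Gumbel case

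Besides Theorem 1, we use two inequalities from Appendix A. Put $S=\sigma(D_w)$ and $S'=\sigma(D_{w'})$, with $w\le w'$. Then

$$
M_N(w)\ge (S/S')^N\,Q_N(w').\tag{10}
$$

If $D_{w'}$ is optimal, then also

$$
M_N(w)^{1/N}\le Q_N(w')^{1/N}\Big(1-\Lambda_N(w')\frac{S'-S}N\Big).\tag{11}
$$

### 2.1 Ginibre matrices

We prove Theorem 2. In the variable $s=N|z|^2$, the measure $\sigma$ becomes $ds$ and $p_k=e^{-s}s^k/k!$. Since $p_0/q_0=1/q_0-1$, condition (5) says that the left side of (6) is at most $1$ at $S=Nw^2$. The reciprocal of its $k$-th term is

$$
\int_0^S(1-t/S)^ke^t\,dt,
$$

which increases strictly from $0$ to $\infty$ with $S$. This proves the first two assertions.

The lower bound in (7) is (10) with $w'=w_N$. For the upper bound, note that $\Lambda_N(w_N)=1/q_0(w_N)>1$. Hence (11) gives

$$
\frac{M_N(w)}{Q_N(w_N)}\Big(\frac{S_N}S\Big)^N\le\Big[\frac{(N-S_N+S)S_N}{NS}\Big]^N=\Big[1+\frac{(N-S_N)(S_N-S)}{NS}\Big]^N .
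$$

Taking logarithms proves (7). ∎

### 2.2 General confining potentials

We prove Theorem 3. The function $U(t)=v(e^{t/2})$ is convex, and $U'(t_0)=1$ at $t_0=\ln r_{\rm edge}^2$. Set

$$
L=\sqrt{NU''(t_0)}=\frac{r_{\rm edge}}{\sqrt2\,\Delta_N},\qquad X=L(\ln|z|^2-t_0),\qquad\xi_k=\frac{k+1-N}L .
$$

Under $p_k\,d\sigma$, the variable $X$ has density $e^{\xi_kX-G_N(X)}/H_N(\xi_k)$, where $H_N$ is the normalization and

$$
G_N(X)=N\big[U(t_0+X/L)-U(t_0)-X/L\big].
$$

The circle $|z|=w$ is at $X=x_N$, and $x_N\to x:=\sqrt2\,y$.

The convex functions $G_N$ converge locally uniformly to $X^2/2$. For each $a$, they therefore exceed $a|X|-C_a$ when $N$ is large. Let $\Phi$ be the standard normal distribution function. Dominated convergence gives, uniformly for bounded $\xi_k$,

$$
H_N(\xi_k)=\sqrt{2\pi}\,e^{\xi_k^2/2}+o(1),\qquad q_k(w)=\Phi(x-\xi_k)+o(1).\tag{12}
$$

To control large $|\xi|$, restrict the integral defining $H_N(\xi)$ to $[x_N-2,x_N-1]$ if $\xi\le0$, and to $[x_N+1,x_N+2]$ if $\xi\ge0$. This gives

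$$
e^{\xi x_N}/H_N(\xi)\le Ce^{-|\xi|}.\tag{13}
$$

Since $H_N(0)$ is bounded, it follows that $1-q_k\le Ce^{-|\xi_k|}$ for $k<N$, and $q_k\le Ce^{-|\xi_k|}$ for $k\ge N$. Also $q_k\ge q_{N-1}\to\Phi(x)>0$ for $k<N$, because $q_k$ decreases with $k$.

These bounds justify passing to the limit in the Riemann sums $\ln Q_N=\sum_{k<N}\ln q_k$ and $\sigma(D_w)=\sum_{k\ge0}q_k$. The first recovers (2). The second gives

$$
\frac{\sigma(D_w)-N}L\to\int_0^\infty\Phi(x-\xi)\,d\xi-\int_{-\infty}^0\big(1-\Phi(x-\xi)\big)d\xi=x .\tag{14}
$$

Next, the numbers $p_k(w)$ sum to $1$ and are proportional to $e^{\xi_kx_N}/H_N(\xi_k)$. By (12) and (13),

$$
\Lambda_N(w)\to\int_{-\infty}^0\frac{\Phi'(x-\xi)}{\Phi(x-\xi)}\,d\xi=-\ln\Phi(x)=-\phi_I'(y).\tag{15}
$$

This limit decreases strictly with $y$, and $q_0(w)\to1$. Theorem 1 now gives the assertion about the disk, and hence (8) for $y>y_c$.

Let $y\le y_c<y'$ and $w'=r_{\rm edge}+y'\Delta_N$. By (14), $S'-S\sim(y'-y)r_{\rm edge}/\Delta_N$ and $S'\sim N$. By (10), (11) and (15), every limit point of $-(\Delta_N/r_{\rm edge})\ln M_N(w)$ lies between

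$$
\phi_I(y')-\phi_I'(y')(y'-y)\qquad\text{and}\qquad\phi_I(y')+y'-y .
$$

Letting $y'\downarrow y_c$ proves (8). ∎

For Ginibre matrices this gives the first formula in (9). Both $N(1-w_N^2)$ and $\ln Q_N(w_N)$ are then $O(\sqrt N)$, so the second formula follows from (7).

## 3. Weibull case

We prove Theorem 5. Here

$$
d\sigma=\frac{\nu+1}\pi\frac{d^2z}{(1-|z|^2)^2},\qquad p_k(r)=\frac{\Gamma(k+\nu+2)}{k!\,\Gamma(\nu+2)}\,r^{2k}(1-r^2)^{\nu+2}.
$$

Under $p_k\,d\sigma$, the variable $1-|z|^2$ has the Beta$(\nu+1,k+1)$ law. If $k/N\to u\in(0,1]$, then

$$
Np_k(w)\to\frac{y^{\nu+2}u^{\nu+1}e^{-uy}}{\Gamma(\nu+2)},\qquad q_k(w)\to\frac{\Gamma(\nu+1,uy)}{\Gamma(\nu+1)} .
$$

For $k<N$, the numbers $Np_k(w)$ are uniformly bounded, and $q_k\ge q_{N-1}$ is bounded away from zero. Therefore

$$
\Lambda_N(w)\to\frac1{\nu+1}\int_0^y\frac{t^{\nu+1}e^{-t}}{\Gamma(\nu+1,t)}\,dt .
$$

The limit increases strictly from $0$ to $\infty$ with $y$. Since $q_0(w)\to1$, the result follows from Theorem 1. ∎

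## 4. Fréchet-like case

We prove Proposition 6. Now $d\sigma=N\,d^2z/(\pi(1+|z|^2)^2)$ and $\sum_{k<N}p_k=1$. Put $\theta=w^2/(1+w^2)$, so that $\sigma(D_w)=N\theta$.

For any competitor $\Omega$, the $N$ numbers $\int_\Omega p_k\,d\sigma$ have mean $\theta$. Their product bounds $P(\Omega)$ by (A1) below, so $P(\Omega)\le\theta^N$. Lyapunov's convexity theorem, applied to the $N$ radial laws, provides a rotation invariant set for which all these numbers equal $\theta$. This set attains the bound. For the disk the numbers are distinct, so the inequality is strict when $N\ge2$. ∎

## 5. Other temperatures

We prove Theorem 7. Let $\varrho$ be the joint density. For $0\le\chi\le1$ put $P(\chi)=\int\varrho\prod_i\chi(z_i)\,d^2z_i$. This functional is weak-$*$ continuous, because $\varrho$ is an $L^1$ limit of finite sums of tensor products.

Every $\chi$ of integral $A$ is a weak-$*$ limit of indicators of sets of area $A$: divide the plane into small cells, and keep in each cell a part whose area is the integral of $\chi$ there. If $\chi$ is radial, thin rings can be used. We may therefore take both suprema over functions $\chi$.

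**The case $\beta\le2$.** Let $\mathcal V$ denote the Vandermonde determinant. Given finitely many points $\zeta_i$, put $a_i=(1,\zeta_i,\dots,\zeta_i^{N-1})^T$. The polynomial

$$
\det\Big(\sum_ix_ia_ia_i^*\Big)=\sum_{|I|=N}|\mathcal V(\zeta_I)|^2\prod_{i\in I}x_i
$$

is real stable, hence strongly log-concave. By [16, Theorem 1.7], a homogeneous multiaffine strongly log-concave polynomial remains so when its coefficients are raised to a power in $[0,1]$. Thus $\sum_I|\mathcal V(\zeta_I)|^\beta\prod_{i\in I}x_i$ is log-concave on the positive orthant.

Take for $x_i$ the integral of $\chi e^{-N|z|^2}$ over a small cell around $\zeta_i$. Refining the cells, and then letting them exhaust the plane, shows that $P$ is log-concave. Averaging $\chi$ over finitely many rotations therefore cannot decrease $P$. By continuity, neither can averaging over all rotations.

**The case $\beta>2$.** For measures of mass at most $1$, put $Z(\mu)=\int\varrho\,d\mu^{\otimes N}$. Since $\varrho$ is continuous and vanishes at infinity, $Z$ attains a maximum $Z_{\rm rad}>0$ among rotation invariant measures, at some probability measure $\mu$. As $N\ge2$, this measure has mass away from the origin, and it has no atoms there. Choose $r_0>0$ in its support and set

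$$
H(\vartheta)=\int\varrho(r_0,r_0e^{i\vartheta},z_3,\dots,z_N)\,d\mu(z_3)\cdots d\mu(z_N).
$$

This function is continuous, even, not identically zero, and $O(|\vartheta|^\beta)$ at zero.

Suppose that all its cosine coefficients $H_m$, $m\ge1$, were nonpositive. Fejér's theorem at $\vartheta=0$ would make them summable, and would give $H(\vartheta)=\sum_{m\ge1}|H_m|(1-\cos m\vartheta)$. This is impossible for a nonzero function that is $o(\vartheta^2)$. Hence some $H_m$ with $m\ge1$ is positive.

Let $\mathcal R$ be a thin ring around $|z|=r_0$, and let $\mu_\tau=(1+\tau\cos(m\arg z)1_{\mathcal R})\mu$. In the polynomial $Z(\mu_\tau)$, the linear term vanishes by rotation invariance. The quadratic term is positive if $\mathcal R$ is thin enough, by continuity and $H_m>0$. So $Z(\mu_\tau)>Z_{\rm rad}$ for small $\tau\ne0$.

Mollifying gives a bounded probability density $g$ with $Z(g)>Z_{\rm rad}$. For $A\le1/\|g\|_\infty$, the function $Ag$ is admissible and $P(Ag)=A^NZ(g)$. Every radial competitor has $P\le A^NZ_{\rm rad}$. ∎

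## 6. Conclusion

The IDF of [1] was introduced to match two asymptotic regimes. We have shown that it also decides an isoperimetric problem: near the edge, the disk ceases to be the best container where the slope of $\phi_I$ reaches $-1$. For Ginibre matrices, the disk is the smallest region containing the spectrum at every confidence level above $Q_N(w_N)=e^{-(\phi_I(y_c)+o(1))\sqrt{2N}}$, and at no lower level.

Some questions remain. Our bounds on the number of rings, $cN^{2/3}$ and $\lceil N/2\rceil$, do not match. The analogy with [11, 14] suggests that the lower one has the right order. We have also not determined the term of order $\sqrt N$ in (9), or the optimal rate beyond the threshold in the Weibull case.

## Appendix A. Derivation of the criterion (5)

### A.1 Determinantal structure

The series $K(r)$ converges for $r<r_*$, since $h_k\ge c(r')\,r'^{2k}$ for every $r'<r_*$. Each $p_k(r)$ tends to zero as $r\to r_*$. If $r_*=\infty$, this follows by comparison with the next term of $K$. If $r_*<\infty$, it follows from $h_k\le h_0r_*^{2k}$, which forces $K\to\infty$. The total mass of $\sigma$ is infinite. Since $p_{k+1}/p_k$ increases strictly with $r$, the numbers $q_k(w)$ decrease strictly with $k$.

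For $0\le\chi\le1$ put $P(\chi)=\mathbb E\prod_i\chi(z_i)$ and $q_k(\chi)=\int\chi p_k\,d\sigma$. We identify sets with their indicators. The Andréief identity and Hadamard's inequality give

$$
P(\chi)=\det_{0\le j,k<N}\int\chi\,\frac{z^j\bar z^k}{\sqrt{h_jh_k}}\,e^{-Nv}d^2z\ \le\ \prod_{k<N}q_k(\chi),\tag{A1}
$$

with equality when $\chi$ is radial. Define the radial function

$$
R_\chi=\sum_{k<N}\frac{p_k}{q_k(\chi)},\qquad\text{so that}\quad\int\chi R_\chi\,d\sigma=N .
$$

It is positive, real analytic in $r$, and tends to zero at $r_*$. Its level sets are therefore null.

**Lemma A.** *Suppose that $\sigma(\Omega)>0$ and that $\Omega=\{R_\Omega>\lambda\}$ up to a null set, with $\lambda>0$. Then every $\sigma$-integrable $\chi$ with $0\le\chi\le1$ satisfies*

$$
\Big(\frac{P(\chi)}{P(\Omega)}\Big)^{1/N}\le1+\frac\lambda N\Big(\int\chi\,d\sigma-\sigma(\Omega)\Big)-\frac1N\int|R_\Omega-\lambda|\,|\chi-1_\Omega|\,d\sigma .\tag{A2}
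$$

*Proof.* By (A1) and the arithmetic–geometric mean inequality, the left side is at most

$$
\frac1N\sum_{k<N}\frac{q_k(\chi)}{q_k(\Omega)}=1+\frac1N\int R_\Omega\,(\chi-1_\Omega)\,d\sigma .
$$

Write $R_\Omega=\lambda+(R_\Omega-\lambda)$ and note that $(R_\Omega-\lambda)(\chi-1_\Omega)\le0$. ∎

### A.2 Existence and uniqueness

Let $S=\sigma(D_w)$. The convex set $\{0\le\chi\le1,\ \int\chi\,d\sigma\le S\}$ is weak-$*$ compact, so $\prod_{k<N}q_k$ has a maximizer $\chi$ on it. Differentiating along segments shows that $\chi$ also maximizes $\chi'\mapsto\int\chi'R_\chi\,d\sigma$.

Choose $\lambda>0$ with $\sigma\{R_\chi>\lambda\}=S$. The only maximizer of this linear functional is the indicator of $\Omega=\{R_\chi>\lambda\}$. Hence $\chi=1_\Omega$, and Lemma A applies. It shows that $\Omega$ is the unique maximizer of $P$, even among all functions $0\le\chi\le1$ of integral $S$. Testing with $(S/S')1_{D_{w'}}$ gives (10).

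### A.3 Counting sign changes

We have

$$
K(r)\big(R_\Omega(r)-\lambda\big)=\sum_{k<N}\Big(\frac1{q_k(\Omega)}-\lambda\Big)\frac{r^{2k}}{h_k}-\lambda\sum_{k\ge N}\frac{r^{2k}}{h_k}.\tag{A3}
$$

By Descartes' rule for power series [20, Part V], the number of zeros in $(0,r_*)$, counted with multiplicity, is at most the number of sign changes of the coefficients. This is at most $N$. Since (A3) is negative near $r_*$, there are at most $\lceil N/2\rceil$ rings.

Now take $\Omega=D_w$. Then $R_\Omega(w)=\Lambda_N(w)$ and $R_\Omega(0)=1/q_0(w)$. If the disk is optimal, it is a set $\{R_\Omega>\lambda\}$ up to a null set. Continuity gives $\lambda=\Lambda_N(w)\le R_\Omega(0)$, which is (5). Lemma A then gives (11).

Conversely, assume (5) and put $\lambda=\Lambda_N(w)$. Since $1/q_k(w)$ increases with $k$, the coefficients in (A3) are nonnegative for $k<N$ and negative for $k\ge N$. So $w$ is the only zero in $(0,r_*)$, and it is simple. Hence $\{R_\Omega>\lambda\}=D_w$ up to a null set, and the disk is optimal by Lemma A. This proves Theorem 1. ∎

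## Appendix B. The number of rings

We prove Theorem 4. We use the variable $s=N|z|^2$, so that $p_k(s)=e^{-s}s^k/k!$. Let $\Omega=\{R>\lambda\}$ be the optimal container, of size $S\in[\delta N,S_N-1]$. Write $q_k=q_k(\Omega)$ and $\theta=1/\lambda$. The constants $c,C$ below are absolute.

### B.1 A priori bounds

From $\lambda S\le\int_\Omega R\,ds=N$ we get $\theta\ge\delta$. Put $d=S_N-S\ge1$. Comparing $\Omega$ and $D_{w_N}$ in both directions with Lemma A gives $(1+\lambda d/N)(1-d/N)\ge1$, that is, $\theta\le1-d/N$. Thus

$$
\delta\le\theta\le1-1/N.\tag{B1}
$$

We next show that

$$
q_k\ge q_*:=c\delta^2\qquad(k<N).\tag{B2}
$$

Let $J$ be the set of integers in $[k-\sqrt k/2,\,k]$, and let $I=[k+1,\,k+1+\sqrt{k+1}]$. Then $|J|\ge c\sqrt{k+1}$, and Stirling's formula gives $p_j\ge c/\sqrt{k+1}$ on $I$ for $j\in J$. By Cauchy–Schwarz,

$$
q_j^2\le q_k\int\frac{p_j^2}{p_k}\,ds=q_k\frac{k!\,(2j-k)!}{j!^2}\le q_k\exp\frac{(k-j)^2}{2j-k+1}\le e\,q_k .
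$$

Hence $R\ge cq_k^{-1/2}$ on $I$. If this lower bound is at most $\lambda\le1/\delta$, then (B2) holds. Otherwise $I\subset\Omega$, and then $q_k\ge c$.

### B.2 Laguerre functions

We use the following standard facts about Laguerre polynomials (see, e.g., [21]).

- The functions $\ell_k=e^{-x/2}L_k$ form an orthonormal basis of $L^2(0,\infty)$, and $|\ell_k|\le1$.
- One has $(e^{-x}L_k)'=-e^{-x}L_k^{(1)}$. The $L_k^{(1)}$ are orthogonal for the weight $xe^{-x}$, with squared norms $k+1$.
- The Hankel transform $\widehat F(x)=\int_0^\infty J_0(2\sqrt{sx})F(s)\,ds$ is unitary on $L^2(0,\infty)$. It maps $p_k$ to $e^{-x}L_k(x)$, and $\ell_k(b\,\cdot)$ to $(-1)^k(2/b)\,\ell_k(4x/b)$.

Let $G$ be in the span of $\ell_0,\dots,\ell_m$. The recurrence $x\ell_k=(2k+1)\ell_k-(k+1)\ell_{k+1}-k\ell_{k-1}$ gives $\|x^jG\|\le4^j(m+1)\cdots(m+j)\|G\|$. Summing the exponential series, we get for $0<b<1$

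$$
\|xG\|\le4(m+1)\|G\|,\qquad\|e^{bx/4}G\|\le(1-b)^{-m-1}\|G\|.\tag{B3}
$$

### B.3 The container has almost no low frequencies

Put $n=N^{1/3}$ and $\kappa=\varepsilon N^{-2/3}$, where $0<\varepsilon\le1/4$ will be chosen in terms of $\delta$. Note that $\kappa N=\varepsilon n$ and $\kappa^2Nn=\varepsilon^2$. Set

$$
f=1_\Omega-\theta,\qquad F=fe^{-\kappa s},\qquad E^2=\int\widehat F(x)^2e^{-x/(1-\kappa)}dx,\qquad\eta=\kappa^{-1/2}e^{-\varepsilon n}.
$$

We claim that

$$
E\le C_\delta\,\eta .\tag{B4}
$$

Let $u_k=\int fp_k\,ds=q_k-\theta$ and $\tilde u_k=\int fe^{-2\kappa s}p_k\,ds$. Then $|u_k|\le1$ and $|\tilde u_k|\le(1+2\kappa)^{-k-1}$. Since $f$ has the sign of $R-\lambda$,

$$
f\cdot\Big(\sum_{k<N}\frac{u_k}{q_k}p_k+\sum_{k\ge N}p_k\Big)=f\cdot(1-\theta R)\le0 .
$$

Integrating against $e^{-2\kappa s}$ gives

$$
\sum_{k<N}\frac{u_k\tilde u_k}{q_k}\le\frac{(1+2\kappa)^{-N}}{2\kappa}\le\eta^2.\tag{B5}
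$$

We show that the left side is nearly a sum of squares. Define $Y_k(t)=\int F(s)p_k(ts)\,ds$ for $|t-1|\le\kappa$, and let $Y^\pm=(Y_k(1\pm\kappa))_{k<N}$. Then

$$
Y_k(1-\kappa)=(1-\kappa)^ku_k,\qquad Y_k(1+\kappa)=(1+\kappa)^k\tilde u_k .
$$

The left side of (B5) is thus $\sum_{k<N}a_kY_k^-Y_k^+$, where $a_k=(1-\kappa^2)^{-k}/q_k$ lies in $[1,2/q_*]$. It follows that

$$
\|Y^-\|^2\le\eta^2+\frac2{q_*}\|Y^-\|\,\|Y^+-Y^-\|.\tag{B6}
$$

The Hankel transform gives $Y_k(t)=t^{-1}\int\widehat F(x)e^{-x/t}L_k(x/t)\,dx$. By Parseval's identity,

$$
\sum_{k\ge0}Y_k(t)^2=t^{-1}\int\widehat F^2e^{-x/t}dx .
$$

At $t=1-\kappa$, the terms with $k\ge N$ sum to at most $\eta^2$. Hence $E\le\|Y^-\|+\eta$.

Differentiating the formula for $Y_k(t)$ gives

$$
tY_k'(t)=-Y_k(t)+\int\widehat F(tx)\,L_k^{(1)}(x)\,xe^{-x}dx .
$$

Bessel's inequality now yields

$$
\sum_{k<N}Y_k'(t)^2\le CN\int\widehat F^2\,(1+x)e^{-x/t}dx\le CN\big(nE^2+\kappa^{-1}e^{-n/2}\big).
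$$

In the last step we split the integral at $x=n$, using $\kappa n\le1$ below that point and $\|\widehat F\|^2\le1/\kappa$ above it. Integration over $t$ gives $\|Y^+-Y^-\|\le C(\varepsilon E+\eta)$.

Insert this in (B6), together with $E\le\|Y^-\|+\eta$, and choose $\varepsilon$ to be a small multiple of $q_*$. We obtain $\|Y^-\|\le C_\delta\eta$, which proves (B4).

### B.4 Counting the boundary circles

Let $s_1,\dots,s_m$ be the points of $(0,\infty)$ where $f$ changes sign. Suppose that $m+1\le\frac18\sqrt\varepsilon\,N^{2/3}$, and put $b=8(m+1)/N$. Then $b\le1/2$ and $b(m+1)\le\varepsilon n/8$.

Let $\varphi$ be the multiple of $e^{-bs/2}\prod_j(s-s_j)$ with $\|\varphi\|=1$ and $f\varphi\ge0$. It is a unit combination of the orthonormal functions $\sqrt b\,\ell_j(bs)$, $j\le m$. Thus $\|\varphi\|_\infty\le\sqrt{b(m+1)}\le\sqrt n$, and (B3) gives

$$
\int s\varphi^2ds\le\frac{4(m+1)}b=\frac N2,\qquad\|e^x\widehat\varphi\|\le(1-b)^{-m-1}\le e^{\varepsilon n/4}.
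$$

By (B1), $|f|\ge1/N$ for large $N$. Jensen's inequality then gives

$$
\int F\varphi\,ds\ge\frac1{N\sqrt n}\int e^{-\kappa s}\varphi^2ds\ge\frac{e^{-\varepsilon n/2}}{N\sqrt n}.
$$

On the other hand, by (B4),

$$
\int F\varphi\,ds=\int\widehat F\widehat\varphi\,dx\le E\,\|e^x\widehat\varphi\|\le C_\delta\,\kappa^{-1/2}e^{-3\varepsilon n/4}.
$$

These bounds are incompatible for $N\ge N_0(\delta)$. Hence $m+1>\frac18\sqrt\varepsilon\,N^{2/3}$. The container has $\lceil m/2\rceil$ rings, and Theorem 4 follows. ∎
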